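# A DIRECT CONVERGENCE PROOF FOR GENERALIZED DOUGLAS-RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Côté, Psaromiligkos, and Gross showed that a relaxed, inexact Douglas-Rachford form of ADMM converges in Hilbert space. They assume a solvable convex problem, strongly convex subproblems, a primal qualification condition, and the usual conditions on relaxation and errors. We give a short, self-contained proof of their theorem under the same assumptions. One variational inequality, which characterizes an exact pass of the algorithm, replaces both infimal postcomposition and the classical Douglas-Rachford theorem. A quadratic penalty handles the qualification condition.

***Index Terms***— ADMM, Douglas-Rachford, convergence, variational inequalities

## 1. INTRODUCTION

The alternating direction method of multipliers (ADMM) minimizes a sum of two convex functions whose arguments are tied by a linear constraint. Côté, Psaromiligkos, and Gross [1] rearranged it into a generalization of the Douglas-Rachford algorithm (DR). Their main result [1, Th. 8] allows infinite dimensions, variable relaxation, inexact steps, and operators with nontrivial null spaces.

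Their argument moves the problem into the constraint space, applies the convergence theorem for DR there, and moves the conclusion back. In this paper, we show that this round trip is unnecessary. Adding the optimality conditions of the two subproblems gives one inequality. It turns a Lagrange multiplier into a fixed point, shows that the update is nonexpansive, identifies the weak limits of the iterates, and certifies their optimality.

### 1.1. Related work and contributions

The proof in [1] is brief on the page because it rests on other results. Two of these, the lower semicontinuity of an infimal postcomposition and a formula for its proximal mapping, are stated there without proof. Two further lemmas recover the original variables. Convergence itself comes from Combettes and Pesquet [2, Th. 20], whose theorem needs the subdifferential sum rule of Attouch and Brezis [3] and the theory of inexact averaged iterations [4]. Later treatments of this route include [5] and [6].

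The closest alternatives that we know cover only part of the theorem. Bredies et al. [7] simplify the analysis of many splitting methods through degenerate preconditioning and monotone operators, for exact steps and assuming that the optimality system is solvable. Sun [8] analyzes relaxed ADMM directly through gap estimates, assuming a saddle point, exact steps, and nondecreasing relaxation parameters with limit below 2. Svaiter's streamlined proof [9] concerns exact, unrelaxed DR without linear operators.

We borrow several ideas. Writing a pass of ADMM as a variational inequality follows He and Yuan [10]. Lemma 6 is the firm nonexpansiveness known for DR [11, 12]. Step 2 of our main proof is the Krasnosel'skiĭ-Mann argument with errors [4], and Step 3 uses Opial's uniqueness argument [13]. Lemma 4 is a case of the Attouch-Brezis theorem. We prove it by combining uniform boundedness, which also appears in [3], with McShane's penalty approach to multipliers [14]; see also [15, 16].

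Our contribution is an arrangement of these ideas that makes the complete proof short:

- We derive a multiplier from the qualification condition without conjugate functions or a sum rule. See Lemma 4.
- We use one inequality, in both directions, in place of the reduction to DR, the demiclosedness principle, and the recovery of the original variables. See Lemma 5.
- We prove [1, Th. 8] at full strength, citing no result from [1] and no convergence theorem. See Theorem 8.
- When the errors also tend to zero, the same proof gives weak convergence of the primal iterates in any dimension, and strong convergence if either constraint operator is compact. See Corollary 9.

### 1.2. Some notation

All spaces are real Hilbert spaces, and $\rightharpoonup$ denotes weak convergence. The class $\Gamma_0(\mathcal X)$ consists of the proper convex lower semicontinuous functions on $\mathcal X$, and $\operatorname{cone}C=\{tv:t>0,\ v\in C\}$. A function $\varphi$ is strongly convex with modulus $m>0$ if $\varphi-\frac m2\|\cdot\|^2$ is convex.

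We take only the following textbook facts for granted [17].

- Bounded sequences have weakly convergent subsequences, and functions in $\Gamma_0$ are weakly lower semicontinuous. In particular, a function in $\Gamma_0$ with bounded domain has a minimizer.
- A function $\varphi\in\Gamma_0$ that is strongly convex with modulus $m$ has a unique minimizer $p$, and $\varphi(q)\ge\varphi(p)+\frac m2\|q-p\|^2$ for all $q$.
- (Uniform boundedness.) A sequence $(u_k)$ in a Hilbert space $V$ is bounded if $(\langle u_k,v\rangle)_k$ is bounded for each $v\in V$.

## 2. PROBLEM

Our setting is that of [1, Problem 1].

**Problem 1.** *Let $f\in\Gamma_0(\mathcal F)$ and $g\in\Gamma_0(\mathcal G)$, let $A:\mathcal F\to\mathcal H$ and $B:\mathcal G\to\mathcal H$ be bounded and linear, and let $c,d,e\in\mathcal H$ satisfy $c=d+e$. Assume that*

$$f+\|A\cdot\|^2\ \text{ and }\ g+\|B\cdot\|^2\ \text{ are strongly convex},\tag{1}$$

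$$V=\operatorname{cone}(A\operatorname{dom}f+B\operatorname{dom}g-c)\ \text{ is a closed subspace}.\tag{2}$$

*Minimize $f(y)+g(z)$ subject to $Ay+Bz=c$.*

Fix $\gamma>0$ from now on. For $w=(y,z)\in\mathcal F\times\mathcal G$, put

$$h(w)=\gamma f(y)+\gamma g(z),\qquad Lw=Ay+Bz-c.$$

The task is then to minimize $h$ subject to $Lw=0$, where $L$ is continuous and affine, and $V=\operatorname{cone}(L\operatorname{dom}h)$. Since $0\in V$, some feasible point lies in $\operatorname{dom}h$, and so every solution does.

## 3. PROXIMITY AND PENALTIES

This section extracts what we need from (1) and (2). We begin with the optimality condition for a quadratic penalty.

**Lemma 2.** *Let $\varphi\in\Gamma_0(\mathcal X)$, and let $M:\mathcal X\to\mathcal H$ be continuous and affine. A point $p$ minimizes $\varphi+\frac12\|M\cdot\|^2$ if and only if*

$$\varphi(q)+\langle Mp,Mq-Mp\rangle\ge\varphi(p)\quad\text{for all }q\in\mathcal X.$$

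*Proof.* Either condition forces $p\in\operatorname{dom}\varphi$. For $q\in\operatorname{dom}\varphi$ and $t\in(0,1]$, moving from $p$ to $p+t(q-p)$ changes the objective by at most

$$t\big(\varphi(q)-\varphi(p)+\langle Mp,Mq-Mp\rangle\big)+\tfrac{t^2}2\|Mq-Mp\|^2,$$

with equality at $t=1$. For necessity, divide by $t$ and let $t\downarrow0$. For sufficiency, take $t=1$. □

Following [1], we write $\operatorname{prox}^A_{\gamma f}s$ for the minimizer of $\gamma f+\frac12\|A\cdot-s\|^2$.

**Lemma 3.** *Under* (1), *the mapping $P=\operatorname{prox}^A_{\gamma f}$ is well defined on $\mathcal H$, and for some $m>0$,*

$$m\|Ps-Ps'\|^2\le\langle s-s',A(Ps-Ps')\rangle\quad\text{for all }s,s'\in\mathcal H.\tag{3}$$

*In particular, $P$ is Lipschitz. The same holds for $\operatorname{prox}^{-B}_{\gamma g}$, with $-B$ in place of $A$.*

*Proof.* For $0<\theta<\min\{\gamma,\frac12\}$, the function $\varphi=\gamma f+\frac12\|A\cdot\|^2$ is $\theta(f+\|A\cdot\|^2)$ plus a convex function. It is therefore strongly convex, with some modulus $m$. So $\varphi-\langle s,A\cdot\rangle$ has a unique minimizer, which is $Ps$, and

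$$\varphi(Ps')-\langle s,APs'\rangle\ge\varphi(Ps)-\langle s,APs\rangle+\tfrac m2\|Ps-Ps'\|^2.$$

Exchange $s$ and $s'$, and add. □

### 3.1. A multiplier from a penalty

The next lemma is our only real use of the qualification condition.

**Lemma 4.** *If $w^\circ$ solves Problem 1, then some $u\in\mathcal H$ satisfies*

$$h(w)+\langle u,Lw\rangle\ge h(w^\circ)\quad\text{for all }w.\tag{4}$$

*Proof.* Let $U$ be the closed unit ball centered at $w^\circ$. For $k\ge1$, let $w_k$ minimize $h+\frac k2\|L\cdot\|^2$ over $U$, and put $u_k=kLw_k\in V$. Lemma 2, applied to $h$ restricted to $U$ and to $M=\sqrt k\,L$, gives

$$h(w)+\langle u_k,Lw\rangle\ge h(w_k)\ge\min_Uh>-\infty\quad\text{for all }w\in U.\tag{5}$$

Since $L(w^\circ+t(w-w^\circ))=tLw$, each $v\in V$ is a positive multiple of $Lw$ for some $w\in U\cap\operatorname{dom}h$. By (5), the sequence $(\langle u_k,v\rangle)_k$ is bounded below. It is also bounded above, because $-v\in V$. As $V$ is closed, uniform boundedness shows that $(u_k)$ is bounded, and so $Lw_k=u_k/k\to0$.

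Along a subsequence, $(w_k,u_k)\rightharpoonup(\bar w,u)$ with $L\bar w=0$. Passing to the limit in (5) gives $h(w)+\langle u,Lw\rangle\ge h(\bar w)\ge h(w^\circ)$ on $U$. Thus $w^\circ$ is a local minimizer of the convex function $h+\langle u,L\cdot\rangle$, and hence a global one. □

## 4. CONVERGENCE

An exact pass of the algorithm sends $x\in\mathcal H$ to the pair $Sx=(y,z)$, where

$$z=\operatorname{prox}^{-B}_{\gamma g}(x-e),\qquad y=\operatorname{prox}^A_{\gamma f}\big(2(e-Bz)-x+d\big).$$

We call $Rx=L(Sx)$ the residual. By Lemma 3, $S$ is Lipschitz. The following characterization of $S$ drives the rest of the proof.

**Lemma 5.** *Let $x\in\mathcal H$ and $w=(y,z)$, and put $u=x+Bz-e$. Then $w=Sx$ if and only if, for all $w'=(y',z')$,*

$$h(w')+\langle u,Lw'-Lw\rangle+\langle Lw,A(y'-y)\rangle\ge h(w).\tag{6}$$

*Proof.* Note that $Ay-\big(2(e-Bz)-x+d\big)=u+Lw$. By Lemma 2, $w=Sx$ means that, for all $y'$ and $z'$,

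$$\gamma g(z')+\langle u,B(z'-z)\rangle\ge\gamma g(z),\qquad\gamma f(y')+\langle u+Lw,A(y'-y)\rangle\ge\gamma f(y).$$

The sum of these inequalities is (6). Conversely, (6) forces $h(w)<+\infty$, and taking $y'=y$ or $z'=z$ recovers each of them. □

When $Lw=0$, inequality (6) is just the multiplier inequality (4) at $w$. Using (6) at two points gives nonexpansiveness.

**Lemma 6.** *The mapping $R$ is nonexpansive. For $\lambda\in(0,2)$, the mapping $T=\mathrm{Id}+\lambda R$ satisfies*

$$\|Tx-Tx'\|^2+\lambda(2-\lambda)\|Rx-Rx'\|^2\le\|x-x'\|^2\quad\text{for all }x,x'\in\mathcal H.\tag{7}$$

*Proof.* Write (6) for $x$, tested at $Sx'$, and for $x'$, tested at $Sx$. On adding, the values of $h$ cancel. With primes marking the quantities that belong to $x'$, we obtain

$$\langle Rx-Rx',\,(u+Ay)-(u'+Ay')\rangle\le0.$$

Since $u+Ay=x+Rx+d$, this reads $\|Rx-Rx'\|^2\le-\langle Rx-Rx',x-x'\rangle$. The Cauchy-Schwarz inequality gives the first claim, and expanding $\|Tx-Tx'\|^2$ gives the second. □

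In [1, Th. 8], the symbol $(y^*,z^*)$ must be read as *some* solution, because the limit cannot be prescribed in advance.

**Example 7.** Take $f=g=0$ on $\mathbb R$, $A=\mathrm{Id}$, $B=-\mathrm{Id}$, and $c=d=e=0$. Then $Sx=(x,x)$ and $Rx=0$ for every $x$. The exact algorithm stays at the solution $(x_0,x_0)$ selected by its starting point.

We can now state and prove the theorem.

**Theorem 8** ([1, Th. 8]). *In the setting of Problem 1, let $\gamma>0$, and let $\lambda_n\in(0,2)$, $a_n\in\mathcal F$, and $b_n\in\mathcal G$ for $n\ge0$. Assume that*

(i) *Problem 1 has a solution;*

(ii) $\sum_n\lambda_n(2-\lambda_n)=+\infty$;

(iii) $\sum_n\lambda_n(\|Aa_n\|+\|Bb_n\|)<+\infty$.

*Starting from any $x_0\in\mathcal H$, iterate*

$$\begin{aligned}z_n&=\operatorname{prox}^{-B}_{\gamma g}(x_n-e)+b_n,\\ y_n&=\operatorname{prox}^A_{\gamma f}\big(2(e-Bz_n)-x_n+d\big)+a_n,\\ x_{n+1}&=x_n+\lambda_n(Ay_n+Bz_n-c).\end{aligned}$$

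*Then*

(a) *$x_n\rightharpoonup x$ for some $x\in\mathcal H$;*

(b) *the points $z^*=\operatorname{prox}^{-B}_{\gamma g}(x-e)$ and $y^*=\operatorname{prox}^A_{\gamma f}\big(2(e-Bz^*)-x+d\big)$ form a solution to Problem 1;*

(c) *if $\mathcal H$ is finite dimensional, $a_n\to0$, and $b_n\to0$, then $y_n\to y^*$ and $z_n\to z^*$.*

*Proof.* Put $T_n=\mathrm{Id}+\lambda_nR$.

*Step 1: The errors are summable.* The error $b_n$ shifts the argument of $\operatorname{prox}^A_{\gamma f}$ by $-2Bb_n$. By Lemma 3, there is a constant $\kappa$ such that

$$(y_n,z_n)-Sx_n=(a_n+p_n,\,b_n)\quad\text{with}\quad\|p_n\|\le\kappa\|Bb_n\|.\tag{8}$$

By (iii), the numbers $\varepsilon_n=\|x_{n+1}-T_nx_n\|=\lambda_n\|Aa_n+Ap_n+Bb_n\|$ are summable. Their tails $\sigma_n=\sum_{k\ge n}\varepsilon_k$ tend to 0.

*Step 2: The residuals vanish.* Take a solution $w^\circ=(y^\circ,z^\circ)$ and a multiplier $u$ from Lemma 4. For $x^\circ=u-Bz^\circ+e$, inequality (4) is (6). Hence $Sx^\circ=w^\circ$, and $R$ has a zero.

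Now let $x^\circ$ be any zero of $R$, and put

$$\alpha_n=\|x_n-x^\circ\|,\qquad\beta_n=\|T_nx_n-x^\circ\|,\qquad\delta_n=\alpha_n+\sigma_n.$$

The triangle inequality and (7) give $\delta_n-\delta_{n+1}\ge\alpha_n-\beta_n\ge0$. So $(\delta_n)$ is nonincreasing, and $(\alpha_n)$ converges. Again by (7),

$$\lambda_n(2-\lambda_n)\|Rx_n\|^2\le\alpha_n^2-\beta_n^2\le2\delta_0(\delta_n-\delta_{n+1}).$$

The right side is summable, so (ii) gives $\liminf\|Rx_n\|=0$. Next, since $T_n$ is nonexpansive,

$$\lambda_n\|R(T_nx_n)\|=\|T_n(T_nx_n)-T_nx_n\|\le\|T_nx_n-x_n\|=\lambda_n\|Rx_n\|.$$

As $R$ is nonexpansive too, $\|Rx_{n+1}\|\le\|Rx_n\|+\varepsilon_n$. Thus $\|Rx_n\|+\sigma_n$ is nonincreasing, and $Rx_n\to0$.

*Step 3: There is only one weak cluster point.* The sequence $(x_n,Sx_n)$ is bounded, because $(x_n)$ is bounded and $S$ is Lipschitz. Suppose that a subsequence converges weakly to $(x,w)$, with $w=(y,z)$. Since $L(Sx_n)=Rx_n\to0$, we have $Lw=0$.

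Write (6) for $x_n$ and $Sx_n$, with $w'$ fixed. Along the subsequence, the vectors $u$ in (6) converge weakly to $x+Bz-e$, and the terms containing $Rx_n$ tend to 0. Weak lower semicontinuity of $h$ gives

$$h(w')+\langle x+Bz-e,Lw'\rangle\ge h(w)\quad\text{for all }w'.\tag{9}$$

Taking $w'$ feasible shows that $w$ solves Problem 1. Moreover, (9) is (6) for $x$ and $w$, so $w=Sx$ and $Rx=0$.

If $(x',Sx')$ is another weak cluster point, then both $\|x_n-x\|$ and $\|x_n-x'\|$ converge by Step 2. Subtracting their squares shows that $\langle x_n,x-x'\rangle$ converges. Its limit equals both $\langle x,x-x'\rangle$ and $\langle x',x-x'\rangle$, so $x=x'$. Therefore

$$x_n\rightharpoonup x\quad\text{and}\quad Sx_n\rightharpoonup Sx=(y^*,z^*),\tag{10}$$

which proves (a) and (b).

Finally, under the assumptions of (c), $x_n\to x$ and hence $Sx_n\to Sx$. By (8), $(y_n,z_n)\to(y^*,z^*)$. □

## 5. RELATION TO EARLIER RESULTS

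The proof yields more than (c). Weak convergence of the primal iterates is known for DR [18] and for exact ADMM under more restrictive relaxation [8]. Here it requires no further work.

**Corollary 9.** *Under the hypotheses of Theorem 8, suppose that $a_n\to0$ and $b_n\to0$. Then $(y_n,z_n)\rightharpoonup(y^*,z^*)$, whatever the dimension of $\mathcal H$. If $A$ or $B$ is compact, the convergence is strong.*

*Proof.* By (8), it suffices to consider $(\bar y_n,\bar z_n)=Sx_n$, which converges weakly by (10). We have

$$A(\bar y_n-y^*)+B(\bar z_n-z^*)=Rx_n\to0.$$

If $A$ or $B$ is compact, one term on the left tends to 0 in norm, and so both do. The arguments of the two proximal mappings are bounded, so (3) gives $\bar y_n\to y^*$ and $\bar z_n\to z^*$. □

*Remark.* Lemma 4 is not an artifact of our method. By Lemma 5, conclusion (b) itself implies that (4) holds at $(y^*,z^*)$ for some $u$. Conversely, Theorem 8 remains true if (2) and (i) are replaced by the existence of a feasible $w^\circ$ and a vector $u$ satisfying (4).

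We have not used the result on infimal postcomposition that underlies the original proof [1, Th. 7]. For completeness, we note that it follows from the same textbook facts.

**Proposition 10.** *Let $f\in\Gamma_0(\mathcal F)$, let $A:\mathcal F\to\mathcal H$ be bounded and linear, and let $c\in\mathcal H$. If $f+\|A\cdot\|^2$ is strongly convex, then $F(x)=\inf\{f(y):Ay+c=x\}$ defines a function in $\Gamma_0(\mathcal H)$.*

*Proof.* The function $\psi=f+\|A\cdot\|^2$ has a minimum and bounded sublevel sets. Hence $F(x)\ge\min\psi-\|x-c\|^2>-\infty$. Also, $F$ is finite on $A\operatorname{dom}f+c$, and it is convex as a partial infimum of a convex function.

Let $x_k\to x$ with $F(x_k)\le t$. Choose $y_k$ with $Ay_k+c=x_k$ and $f(y_k)\le t+1/k$. Then $(\psi(y_k))$ is bounded above, so $(y_k)$ has a weak cluster point $y$. This point satisfies $Ay+c=x$ and $f(y)\le t$, so $F(x)\le t$. □

## 6. CONCLUSION

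We have proved the convergence theorem of [1], under its original assumptions, from elementary facts about Hilbert spaces and convex functions. Strong convexity makes an exact pass Lipschitz, the qualification condition bounds the multipliers of a penalty method, and inequality (6) supplies everything else that the iteration needs. The version of ADMM in [1, Th. 9] is obtained there from Theorem 8 by a change of variables, so its convergence rests on the same short argument.
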